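\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{fact}[theorem]{Fact}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\ratio}{\mathscr{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\hw}{\widehat{w}}
\newcommand{\Sopt}{S^\star}
\newcommand{\sd}{\mathbin{\triangle}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\eps}{\varepsilon}

\title{\bf Selection in the Presence of Intersectional Bias:\\ A Proof by One Exchange}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A decision maker who undervalues the members of two overlapping groups can be required to select a minimum number of candidates from each group. Mehrotra, Pradelski, and Vishnoi proved that every such requirement leaves a constant fraction of the attainable utility unrealized, whereas requirements on the intersections of the groups recover nearly all of it. Their proof of the first statement passes to two concave programs by way of estimates for order statistics. We give a direct proof, under a page long, that consists of one exchange of two candidates for two others, one identity, and a variance bound. It yields the full theorem, with an explicit threshold on the number of candidates and a loss that is linear, instead of quadratic, in the relative size of the smallest intersection. We also give a short proof of the second statement.
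\end{abstract}

\tableofcontents

\section{Introduction}\label{sec:intro}

\emph{Implicit bias} causes an evaluator to underestimate candidates from certain groups. This harms those candidates, and it also harms the evaluator, who passes over some of the best applicants. Kleinberg and Raghavan~\cite{KR18} modeled the effect by multiplying the utility of each affected candidate by a factor $\beta<1$, and showed that the Rooney Rule can then raise the true utility of the selection. Celis, Mehrotra, and Vishnoi~\cite{CMV20} showed that, with one affected group, a suitable lower bound on the number of its selected members makes the loss negligible.

\emph{Intersectionality}~\cite{Cre89} concerns people who belong to several affected groups at once. Mehrotra, Pradelski, and Vishnoi~\cite{MPV22} proved that it changes the conclusion. When two groups overlap and their bias factors multiply, any pair of lower bounds, one per group, loses a constant fraction of the optimal utility, however large the pool is.

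Their proof has several stages. It controls the order statistics of each intersection along a grid, and uses this to approximate the latent and observed utilities by concave functions of four variables. It then places the optimal and the constrained selections near the maximizers of two concave programs. Finally, it separates the two maximizers, treating boundary and interior solutions separately, and converts their distance into a loss by strong concavity. This suggests the following question.

\begin{center}
\fbox{\parbox{0.9\linewidth}{\em Can the loss be read off from the selected set itself, without working out how many candidates it takes from each intersection?}}
\end{center}

\subsection{Our Contributions}

We show that it can. An optimal selection takes, up to a small error, the candidates whose utility exceeds a fixed cutoff. We mark a window of utilities next to this cutoff in each of the four intersections, and show that the decision maker must treat \emph{every} candidate in one of the windows wrongly. Adding up these mistakes proves the main theorem of~\cite{MPV22} with a stronger bound (Theorem~\ref{thm:ub}). The argument needs no order statistics, continuous relaxation, or convexity, and it never looks at the values of the lower bounds.

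We also reprove the companion result that intersectional constraints are nearly optimal (Theorem~\ref{thm:lb}), and carry the main proof over to other distributions and bias functions (Theorem~\ref{thm:gen}). No result of~\cite{MPV22} is used in the proofs.

\subsection{Related Work}

\paragraph{Selection under implicit bias.}
The model originates in~\cite{KR18} and was extended to overlapping groups in~\cite{CMV20}. Later work studies constraints of this kind for submodular objectives~\cite{MV23} and for multiwinner voting~\cite{BCHMV23}. The closest work is~\cite{MPV22}, to which the qualitative content of all three theorems below is due. We know of no proof of its main theorem other than the original one.

\paragraph{Intersectional and non-intersectional policies.}
Carvalho, Pradelski, and Williams~\cite{CPW25} show that policies which treat each dimension of identity separately can almost never produce a representative outcome, and they construct intersectional policies that do. Their criterion is representation, while the results here bound the utility lost in a finite random pool.

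\paragraph{Origins of the techniques.}
The exchange that we use is the basic move on a $2\times2$ table with fixed margins; see, e.g.,~\cite{DS98}. It appears twice in~\cite{MPV22}: as the direction $(1,-1,-1,1)$ along which a gradient is tested in the proof of the main theorem, and as a swap of candidates in the analysis of a particular instance (Section~5.4 there). The identity in our Step~2 is the one behind the Neyman--Pearson lemma and the excess-risk formula for classifiers~\cite[Chapter~2]{DGL96}. Our contribution is to apply the exchange to entire windows around the cutoff, so that the identity finishes the proof. For Theorem~\ref{thm:lb}, we keep two observations from~\cite{MPV22}: bias preserves the order within an intersection, and the optimal selection meets each intersection in a hypergeometric number of items.

\section{Model}\label{sec:model}

We work in the model of~\cite{MPV22}, writing selections as sets.

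\emph{Notation.} Let $[m]=\{1,\dots,m\}$ and $x_+=\max\{x,0\}$. For $A\subseteq[m]$ and $w\in\mathbb{R}^m$, let $w(A)=\sum_{i\in A}w_i$. The symmetric difference of $A$ and $B$ is $A\sd B$.

\subsection{Items, Intersections, and Implicit Bias}

There are $m$ items, of which $n$ are to be selected. Their \emph{latent utilities} $w_1,\dots,w_m$ are independent draws from a continuous distribution $\cD$ on $[0,\infty)$. Fixed groups $G_1,\dots,G_p\subseteq[m]$ partition the items into \emph{intersections} $I_\sigma$, for $\sigma\in\{0,1\}^p$, where $I_\sigma$ consists of the items that lie in $G_\ell$ exactly when $\sigma_\ell=1$. Given bias parameters $\beta_1,\dots,\beta_p\in(0,1]$, the \emph{observed utility} of $i\in I_\sigma$ is
\begin{equation}\label{eq:bias}
\hw_i=\beta_\sigma w_i,\qquad\text{where}\quad \beta_\sigma=\prod\nolimits_{\ell:\,\sigma_\ell=1}\beta_\ell .
\end{equation}
For $p=2$, the factors on $I_{00},I_{10},I_{01},I_{11}$ are $1,\beta_1,\beta_2,\beta_1\beta_2$. In the \emph{general bias model}, \eqref{eq:bias} is replaced by $\hw_i=b_\sigma(w_i)$, for strictly increasing functions $b_\sigma\colon[0,\infty)\to[0,\infty)$.

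\subsection{Constraints and the Utility Ratio}

\emph{Non-intersectional constraints} require a selection $A$ to satisfy $|A\cap G_\ell|\ge L_\ell$ for all $\ell$. \emph{Intersectional constraints} require $|A\cap I_\sigma|\ge L_\sigma$ for all $\sigma$. We consider only constraints $L$ that some $n$-element set satisfies.

The decision maker picks a set $S$ that maximizes $\hw(S)$ among the $n$-element sets satisfying $L$, with ties broken arbitrarily. Let $\Sopt$ consist of the $n$ items of largest latent utility. The \emph{utility ratio} is
\[
\ratio_\cD(L,\beta)=\E\left[\frac{w(S)}{w(\Sopt)}\right]\in[0,1].
\]
We keep this notation in the general bias model, and omit $\cD$ when it is uniform on $[0,1]$.

\section{Results}\label{sec:results}

\subsection{A Constant Loss Under Any Non-intersectional Constraints}

Our main result is a finite-$m$ form of \cite[Theorem~3.1]{MPV22}.

\begin{theorem}[\textbf{Non-intersectional constraints lose a constant fraction}]\label{thm:ub}
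Let $p=2$ and let the latent utilities be uniform on $[0,1]$. Let $\eta,\rho>0$ be such that $\eta<\frac nm<1-\eta$ and $|I_\sigma|>\rho m$ for all $\sigma\in\{0,1\}^2$. Let $0<\beta_1,\beta_2<1$ and put $\gamma=(1-\beta_1)(1-\beta_2)$. Then all non-intersectional constraints $L_1,L_2$ satisfy
\begin{equation}\label{eq:main}
\ratio(L,\beta)\le 1-\frac{\rho\eta^2\gamma^2}{32}+\frac{5}{2\sqrt m}.
\end{equation}
In particular, for all $m\ge m_0:=\lceil 180^2/(\rho\eta\gamma)^4\rceil$,
\begin{equation}\label{eq:orig}
\ratio(L,\beta)\le 1-\Big(\frac\rho3\cdot\min\{\eta,1-\eta\}\cdot(1-\beta_1)(1-\beta_2)\Big)^2 .
\end{equation}
\end{theorem}

Inequality~\eqref{eq:orig} is the bound of~\cite{MPV22}, under the same hypotheses. The proof appears in Section~\ref{sec:pf:ub}.

\emph{Dependence on the constraints.} The proof uses only that the constraints are conditions on $|S\cap G_1|$ and $|S\cap G_2|$. It therefore covers upper bounds and exact quotas too. Its key inequality~\eqref{eq:pointwise} holds for every draw of $w$, with a lower bound that does not involve $L$. So the theorem remains true if $L$ is chosen after the latent utilities are revealed.

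\emph{Dependence on independence.} Independence enters only through variances, so pairwise independence is enough.

\subsection{A Vanishing Loss Under Intersectional Constraints}

For the positive result, it suffices to round proportional representation down.

\begin{theorem}[\textbf{Proportional intersectional constraints are nearly optimal}]\label{thm:lb}
For any groups $G_1,\dots,G_p$, let $L_\sigma=\lfloor n|I_\sigma|/m\rfloor$. For every continuous distribution $\cD$ on $[0,\infty)$ and all bias parameters, and also in the general bias model,
\[
\ratio_\cD(L,\beta)\ge 1-\frac32\sqrt{\frac{2^p}{n}} .
\]
In particular, for $\eta,\eps>0$, if $\frac nm>\eta$ and $m\ge 9\cdot2^p/(4\eta\eps^2)$, then $\ratio_\cD(L,\beta)\ge1-\eps$.
\end{theorem}

This gives the guarantees of \cite[Theorem~3.2 and Corollary~3.5]{MPV22}. The proof appears in Section~\ref{sec:pf:lb}.

\subsection{Extension of Theorem~\ref{thm:ub}}

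The main proof also applies in the general bias model, under the following assumption.

\begin{assumption}\label{asmp}
The support of $\cD$ is an interval $J$. For some $0<c\le1$, the density of $\cD$ lies in $[c,1/c]$ on $J$, and each $b_\sigma$ is at most $1/c$ and is $(1/c)$-Lipschitz on $J$.
\end{assumption}

\begin{theorem}\label{thm:gen}
Let $p=2$, let $\eta$ and $\rho$ be as in Theorem~\ref{thm:ub}, and suppose that Assumption~\ref{asmp} holds. Let $\bar w$ be the mean of $\cD$, let $t$ be its $(1-\frac nm)$-quantile, and put $\Gamma=b_{00}(t)+b_{11}(t)-b_{10}(t)-b_{01}(t)$. Then all non-intersectional constraints satisfy
\begin{equation}\label{eq:gen}
\ratio_\cD(L,\beta)\le 1-\frac1{\bar w}\left(\frac{\rho c^5\eta^2\Gamma^2}{8}-\frac{3}{c\sqrt m}\right).
\end{equation}
If moreover $J\subseteq[0,1/c]$, then $\ratio_\cD(L,\beta)\le1-(c^4\rho\eta\Gamma)^2$ once $m$ exceeds a threshold that depends only on $c,\rho,\eta$, and $|\Gamma|$.
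\end{theorem}

The last bound is that of \cite[Theorem~3.4]{MPV22}. The proof there also treats the support as an interval inside $[0,1/c]$, although the statement does not say so. Some such condition is necessary. Take $\cD$ uniform on $[M-1,M]$ with $M\ge2$, and $b_\sigma(x)=\beta_\sigma x/M$. Then $c=1$ is admissible and $\Gamma\ge\gamma/2$, yet every selection obtains at least a $1-1/M$ fraction of the optimum.

\section{Overview of Proofs}\label{sec:overview}

\paragraph{Theorem~\ref{thm:ub}.}
A pair of items from $I_{00}$ and $I_{11}$ counts toward the constraints exactly as a pair from $I_{10}$ and $I_{01}$ does: each pair has one member in $G_1$ and one in $G_2$. If all four items have latent utility $t$, the decision maker prefers the first pair by the margin
\[
(1+\beta_1\beta_2)t-(\beta_1+\beta_2)t=\gamma t .
\]
This preference survives if the first pair lies slightly below the optimal cutoff $t$ and the second slightly above it. So the decision maker cannot treat four such items all correctly. If each of the four windows contained a correctly treated item, we would have four such items. Hence one window is treated wrongly throughout. A window of width $\delta$ holds at least about $\rho m\delta$ items, at an average distance $\delta/2$ from the cutoff, so the loss is at least about $\rho m\delta^2/2$.

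\paragraph{Theorem~\ref{thm:lb}.}
We discard items from $\Sopt$, without looking at their utilities, until at most $L_\sigma$ remain in each intersection. The decision maker does at least as well as the remaining set. By symmetry, each discarded item costs a $1/n$ fraction of the optimum on average, and few items are discarded.

\section{Proofs}\label{sec:proofs}

\subsection{Preliminaries}

\begin{fact}\label{fact:var}
If $Z$ is a sum of at most $m$ independent random variables, each confined to an interval of length $h$, then $\E|Z-\E Z|\le h\sqrt m/2$.
\end{fact}

\begin{proof}
Each summand has variance at most $h^2/4$, and $\E|Z-\E Z|\le\sqrt{\operatorname{Var}Z}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:ub}}\label{sec:pf:ub}

Let $t=1-\frac nm$, $\delta=\eta\gamma/4$, and $T=\{i:w_i>t\}$. Since $\eta<t<1-\eta$, we have $[t-\delta,t+\delta]\subseteq[0,1]$. Define four \emph{windows}, two outside $T$ and two inside it:
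\[
W_\sigma=\begin{cases}
\{i\in I_\sigma:\ t-\delta<w_i\le t\}&\text{for }\sigma\in\{00,11\},\\
\{i\in I_\sigma:\ t<w_i\le t+\delta\}&\text{for }\sigma\in\{10,01\}.
\end{cases}
\]

\paragraph{Step 1: Some window is contained in $S\sd T$.}
Otherwise, each window $W_\sigma$ contains an item $i_\sigma$ on which $S$ and $T$ agree. Thus $i_{10},i_{01}\in S$ and $i_{00},i_{11}\notin S$. Replace the first pair by the second. This preserves $|S|$, $|S\cap G_1|$, and $|S\cap G_2|$, and it raises the observed utility by at least
\[
(1+\beta_1\beta_2)(t-\delta)-(\beta_1+\beta_2)(t+\delta)
=\gamma t-(1+\beta_1)(1+\beta_2)\delta>\gamma\eta-4\delta=0 .
\]
This contradicts the choice of $S$.

\paragraph{Step 2: The loss is a sum of distances to the cutoff.}
For any $A\subseteq[m]$, let
\[
\err(A):=\sum_{i\in A\sd T}|w_i-t|=\sum_{i\in T}(w_i-t)-\sum_{i\in A}(w_i-t).
\]
Since $|S|=|\Sopt|$, we get $w(\Sopt)-w(S)=\err(S)-\err(\Sopt)$. Put $X_\sigma=\sum_{i\in W_\sigma}|w_i-t|$. By Step~1, $\err(S)\ge\min_\sigma X_\sigma$. Both $\Sopt$ and $T$ consist of the top items by latent utility, so one contains the other, and $\err(\Sopt)\le|\Sopt\sd T|=\big||T|-n\big|$. Therefore
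\begin{equation}\label{eq:pointwise}
w(\Sopt)-w(S)\ \ge\ \min_\sigma X_\sigma-\big||T|-n\big| .
\end{equation}

\paragraph{Step 3: Take expectations.}
We have $\E|T|=n$ and $\E X_\sigma=|I_\sigma|\delta^2/2\ge\rho m\delta^2/2$. Hence
\[
\min_\sigma X_\sigma\ge\frac{\rho m\delta^2}{2}-\sum_\sigma|X_\sigma-\E X_\sigma|.
\]
Fact~\ref{fact:var} applies with $h=1$ to $|T|$ and to each of the four $X_\sigma$. Using $w(S)\le w(\Sopt)\le m$ and~\eqref{eq:pointwise},
\[
1-\ratio(L,\beta)\ \ge\ \frac{\E[w(\Sopt)-w(S)]}{m}\ \ge\ \frac{\rho\delta^2}{2}-\frac{5}{2\sqrt m}.
\]
This is~\eqref{eq:main}. The hypotheses force $\rho<\frac14$ and $\eta=\min\{\eta,1-\eta\}$. So for $m\ge m_0$ the right-hand side is at least $(\frac18-\frac1{72})(\rho\eta\gamma)^2=\frac19(\rho\eta\gamma)^2$, which is~\eqref{eq:orig}. \qed

\subsection{Proof of Theorem~\ref{thm:lb}}\label{sec:pf:lb}

The constraints are satisfiable, because $L_\sigma\le|I_\sigma|$ and $\sum_\sigma L_\sigma\le n$. Almost surely the $w_i$ are positive and distinct. Put $N_\sigma=|\Sopt\cap I_\sigma|$. Form $A\subseteq\Sopt$ by keeping, for each $\sigma$, the $\min\{N_\sigma,L_\sigma\}$ items of $\Sopt\cap I_\sigma$ with the smallest \emph{indices}.

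\paragraph{Step 1: Reduce to counting.}
Swapping two items of the same intersection preserves the constraints, and $b_\sigma$ is strictly increasing. So $S$ contains the $L_\sigma$ items of $I_\sigma$ with the largest latent utility, and $w(S)\ge w(A)$. Conditioned on the set $\Sopt$, the set $A$ is fixed and the variables $(w_i)_{i\in\Sopt}$ are exchangeable. Each of the $n$ shares $w_i/w(\Sopt)$ thus has conditional mean $1/n$. Consequently,
\[
1-\ratio_\cD(L,\beta)\le 1-\frac{\E|A|}{n}=\frac1n\sum_\sigma\E(N_\sigma-L_\sigma)_+ .
\]

\paragraph{Step 2: Count the discarded items.}
The set $\Sopt$ is a uniformly random $n$-element subset of $[m]$. So $N_\sigma$ is hypergeometric, with mean $\nu_\sigma=n|I_\sigma|/m$ and variance at most $\nu_\sigma$. As $L_\sigma>\nu_\sigma-1$,
\[
\E(N_\sigma-L_\sigma)_+\le1+\E(N_\sigma-\nu_\sigma)_+=1+\tfrac12\E|N_\sigma-\nu_\sigma|\le1+\tfrac12\sqrt{\nu_\sigma}.
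\]
Since $\sum_\sigma\nu_\sigma=n$, the Cauchy--Schwarz inequality gives $1-\ratio_\cD(L,\beta)\le 2^p/n+\frac12\sqrt{2^p/n}$. This proves the theorem when $2^p\le n$. When $2^p>n$, the claimed lower bound is negative. \qed

\subsection{Proof of Theorem~\ref{thm:gen}}\label{sec:pf:gen}

Both claims are trivial if $\Gamma=0$. If $\Gamma<0$, interchange the roles of $\{00,11\}$ and $\{10,01\}$; the reversed exchange preserves the constraints as well. So assume $\Gamma>0$, and define $T$, $W_\sigma$, and $X_\sigma$ as in Section~\ref{sec:pf:ub}, with the new $t$ and with $\delta=c^2\eta\Gamma/2$.

Since $\Gamma\le2/c$, we have $\delta\le c\eta$. The distribution has mass more than $\eta$ on each side of $t$ and density at most $1/c$, so $[t-\delta,t+\delta]\subseteq J$. Also, $J$ has length at most $1/c$, because the density is at least $c$.

\paragraph{Steps 1 and 2.}
The exchange now gains at least $\Gamma-4\delta/c=\Gamma(1-2c\eta)>0$, so Step~1 stands. In Step~2 we use $|w_i-t|\le1/c$, and obtain
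\[
\Lambda:=w(\Sopt)-w(S)\ge\min_\sigma X_\sigma-\tfrac1c\big||T|-n\big|.
\]

\paragraph{Step 3.}
Now $\E X_\sigma\ge\rho mc\delta^2/2$. Let $Y=w([m])$, so that $0\le\Lambda\le w(\Sopt)\le Y$ and $\E Y=m\bar w$. Then
\[
m\bar w\cdot\frac{\Lambda}{w(\Sopt)}\ \ge\ m\bar w\cdot\frac{\Lambda}{Y}\ =\ \Lambda-\frac\Lambda Y\,(Y-m\bar w)\ \ge\ \Lambda-|Y-m\bar w| .
\]
Take expectations, and apply Fact~\ref{fact:var} with $h=1/c$ to $Y$, to $|T|/c$, and to the four $X_\sigma$. This gives $m\bar w\,(1-\ratio_\cD(L,\beta))\ge\rho mc\delta^2/2-3\sqrt m/c$, which is~\eqref{eq:gen}.

Finally, suppose $J\subseteq[0,1/c]$. A density bounded by $1/c$ then has the largest mean when it is uniform on $[1/c-c,\,1/c]$. So $\bar w\le\frac1c-\frac c2\le\frac1{2c^3}$, where the second inequality is $(1-c^2)^2\ge0$. Together with~\eqref{eq:gen} and $\ratio_\cD\le1$, this yields
\[
1-\ratio_\cD(L,\beta)\ge\frac{\rho c^8\eta^2\Gamma^2}{4}-\frac{6c^2}{\sqrt m}.
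\]
As $\rho<\frac14$, the right-hand side exceeds $(c^4\rho\eta\Gamma)^2$ for all large $m$. \qed

\section{Conclusions, Limitations, and Future Work}

Non-intersectional constraints fail for a local reason. They cannot distinguish two pairs of candidates that the biased decision maker values differently, and this forces a whole window of mistakes next to the optimal cutoff. Counting those mistakes is enough to prove the main theorem of~\cite{MPV22}.

We have not optimized the constants, and the argument charges only one window. In particular, it does not recover the sharper bound of \cite[Proposition~3.3]{MPV22}, which approaches $8/9$ for four equal intersections under extreme bias, and it does not decide whether $8/9$ is the worst case. With more groups there are more exchanges that preserve all group counts. It would be interesting to know whether their losses can be added to give a bound that strengthens with $p$.

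\end{document}
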